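# On the Price of Masking Neuron Crashes: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

*Abstract*—A neural network survives the loss of neurons only if it has more of them than its task requires. We determine how many more it takes to *mask* failures, so that no choice of $f$ crashed neurons per layer changes the result on any input. Replication suggests a factor $f$, and coding theory suggests a constant factor. For wide ReLU networks, the worst-case factor is $f^{1/2+o(1)}$.

We prove that almost every member of a simple family of networks with $3m$ neurons needs $m\sqrt f/7$ neurons to be protected, for every $f\le m/2$, whatever depth, weights or internal code are used. Conversely, for every $\gamma>0$, every ReLU network of width $n\ge f^{25}$ and depth $L$ can be protected with width $O(nf^{1/2+\gamma})$ and depth $O(L\log^2f)$. The neurons that encode and decode may crash like any others. The saving is specific to crashes: against $f$ Byzantine neurons, replication is optimal up to a constant factor.

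## I. INTRODUCTION

On a neuromorphic chip, each neuron is a physical device that can break on its own. When the chip cannot be repaired or retrained, as on a satellite, its designer needs a guarantee covering every input and every set of lost neurons. There are far too many of either to test.

El Mhamdi, Guerraoui and Rouault [1], following [2], gave such a guarantee in terms of the weights alone. They bound the output error caused by a given number of crashes in each layer, and their bound grows exponentially with the depth. They also identify where robustness comes from: *over-provisioning*, the use of more neurons than the computation needs.

This leaves the designer with a question. Suppose a trained network has $n$ neurons per layer, and up to $f$ neurons may be lost in each layer of the chip. *By what factor must the network be over-provisioned so that these losses have no effect at all?*

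Earlier work points to two different answers. Replication, from von Neumann [3] to its study for neural networks by Phatak and Koren [4], needs more than $f$ copies, since otherwise all copies of one neuron can be lost. Random failures can be handled more cheaply [5], [6], but those results do not cover the worst case.

Computing on encoded data suggests that the factor could be far smaller. Extending Spielman's approach [7], Anshu, Breuckmann, Golowich, Nguyen and Vazirani [8] protect a digital circuit of width $N$ against $N^{1-o(1)}$ adversarial errors per step, with overhead $N^{o(1)}$. Their gates have bounded fan-in, however, so a dense layer of $n$ neurons would first become about $n^2$ operations. Coded matrix multiplication [9], [10] handles dense layers directly. Its application to neural networks in [10] still replicates the activation step at every node, and its worst-case guarantee concerns errors in the linear steps.

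In this paper, we show that the answer lies strictly between the two.

1) **A factor $\sqrt f$ is necessary** (Theorem 2). The bound holds for protected networks of any depth, with arbitrary real weights.
2) **A factor $f^{1/2+o(1)}$ is sufficient** for every ReLU network of width $n\ge f^{25}$ (Theorem 3). The overhead does not depend on the weights or on the depth.
3) **Byzantine failures cost a factor $\Theta(f)$** (Theorem 1). They are therefore polynomially more expensive than crashes.
4) **Widening alone does not suffice** (Theorem 4). If the depth and the linear output node are kept, a factor $\Omega(f)$ in width can be necessary even to keep the error below $1/2$.

We know of no earlier lower bound on this factor that grows with $f$ for wide networks and allows arbitrary depth and coding. Nor do we know of an earlier construction with overhead $o(f)$ for dense real-valued layers.

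The lower bound rests on a resource that the adversary can exhaust: neurons whose pre-activation is exactly zero. They are the only neurons that can react nonlinearly to a very small event, and once they have reacted they are unavailable for much smaller events. We show that one crash per layer forces a network of size $S$ to spend about $n^2/S$ of them. The adversary can repeat this $f$ times, at smaller and smaller scales, which gives $S\gtrsim fn^2/S$.

Section II describes the model. Section III proves the lower bounds, and Section IV gives the construction. Section V examines the roles of depth and of exactness. Section VI concludes.

## II. MODEL OF COMPUTATION

### A. Main Components

We use the feed-forward model of [1] with the linear rectifier $\varphi(x)=\max(x,0)$, applied to vectors entry by entry.

**Network:** A network of depth $D$ has layers of $N_1,\dots,N_D$ neurons and computes

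$$y^{(0)}=\mathbf X,\qquad y^{(l)}=\varphi\big(W^{(l)}y^{(l-1)}+b^{(l)}\big).\tag{1}$$

The argument of $\varphi$ at a neuron is its *pre-activation*. The *size* is $S=\sum_lN_l$. The input $\mathbf X$ ranges over a cube in $\mathbb R^d$. The choice of cube is immaterial, as the first layer can rescale it. As in [1], the input and output nodes are clients of the network and do not fail.

**Target:** A *target of width $n$ and depth $L$* is a function $F$, nonnegative on the cube, that is an affine function of the last layer of a network of depth $L$ with $d\le n$ and all $N_l\le n$. This is the function we want to protect.

### B. Evaluating Robustness

**Definition 1.** *(Failures) A crashed neuron outputs $0$. A Byzantine neuron outputs an arbitrary real number, which may depend on the input.*

A linear output node cannot mask even one crash. If the loss of any single neuron of the last layer leaves the weighted sum unchanged, then every term of the sum is zero. We therefore let the client take a majority, or equivalently a median, as it would with replicas.

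**Definition 2.** *(Masking) A network masks $f$ crashes for $F$ if, for every input $\mathbf X$ and every set of at most $f$ crashed neurons in each layer, more than half of the neurons of its last layer output exactly $F(\mathbf X)$. It masks $f$ Byzantine neurons if the same holds whenever at most $f$ neurons in the whole network are Byzantine.*

Section V-B returns to the linear output node.

**Definition 3.** *(Over-provision factor) $\rho(n,f)$ is the least number such that every target of width $n$ and any depth $L$ has a network of size at most $\rho(n,f)\,nL$ that masks $f$ crashes for it.*

## III. LOWER BOUNDS

We first describe how a network responds to a small change of its input. We then treat a single-layer target under Byzantine failures, which shows the argument in its simplest form, and a two-layer target under crashes.

### A. Idle Neurons

Fix a network, a set $A$ of crashed neurons and an interior point $p$ of the cube. Call a neuron outside $A$ *active*, *silent* or *idle* according as its pre-activation at $p$ is positive, negative or zero. Let $Z$ be the set of idle neurons.

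Under small perturbations, active and silent neurons keep their status. An active neuron passes on any change of its pre-activation, and a silent or crashed neuron passes on none. The change of every pre-activation is therefore a fixed linear function of the change $\delta$ of the input and of the outputs $y_j$ of the idle neurons. In particular, the vector of pre-activations of the neurons of $Z$ has the form

$$\Lambda\delta+\sum_{j\in Z}y_j\,g_j.\tag{2}$$

The linear map $\Lambda:\mathbb R^d\to\mathbb R^Z$ and the vectors $g_j\in\mathbb R^Z$ depend only on $p$ and $A$. The vector $g_j$ is supported on layers after that of $j$.

A *move* consists of crashing a further set $A'\subseteq Z$ and replacing $p$ by $p+\eta v$, for a direction $v$ and a sufficiently small $\eta>0$. The new crashes change nothing at $p$, where idle neurons output $0$, so Equation 2 applies. By induction on the layers, the new pre-activations of the neurons of $Z$ are $\eta s$, where

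$$s=\Lambda v+\sum_{j\in Z\setminus A'}\varphi(s_j)\,g_j.\tag{3}$$

After the move, the idle set is contained in $Z\setminus\operatorname{supp}s$. We say that the move *spends* $|\operatorname{supp}s|$ neurons. Since the idle set only shrinks, **any sequence of moves spends at most $S$ neurons in total.**

Masking enters our proofs only through the following observation.

**Lemma 1.** *Let $F$ be piecewise affine on a segment. Suppose that finitely many affine functions are given, and that at each point more than half of them equal $F$. Then $F$ is affine on the segment.*

*Proof:* On each piece of $F$, a given function agrees with $F$ either everywhere or in at most one point. So more than half of the functions agree with $F$ on the whole piece. Two adjacent pieces then share such a function, and have the same slope. ∎

### B. Byzantine Neurons

**Theorem 1.** *Let $F(x)=\sum_{i=1}^m\varphi(x_i)$ on $[-1,1]^m$. Every network that masks $f$ Byzantine neurons for $F$ has size at least $(f+1)m$.*

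*Proof:* Start at $p=0$ and make $m$ moves, without crashes, in the directions $e_1,\dots,e_m$. It suffices to show that each spends more than $f$ neurons.

Suppose that $|\operatorname{supp}s|\le f$ for the move from $p$ in direction $e_i$. Make the neurons of $\operatorname{supp}s$ Byzantine. On input $p+\eta e_i$, for small $\eta$ of either sign, let each such neuron $j$ output $\eta\varphi(s_j)$. By Equations 2 and 3 and induction on the layers, the neurons of $Z$ have pre-activations $\eta s$, and those outside $\operatorname{supp}s$ output $0$.

All outputs in the network are then affine in $\eta$. By Lemma 1, so is $F(p+\eta e_i)$. This is false, because $p_i=0$. ∎

For any target, $2f+1$ disjoint copies, each ending in one output neuron, mask $f$ Byzantine neurons. For the target above they use $(2f+1)(m+1)$ neurons. No coding scheme improves on this by much more than a factor $2$.

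### C. Crashed Neurons

A crash is much weaker than a Byzantine failure, since it can only replace an output by zero. To exploit it we need a dense layer. For an $m\times m$ matrix $W$, define on $[-1,1]^{2m}$

$$F_W(x,u)=\sum_{a=1}^m\varphi(\sigma_a),\qquad \sigma_a=\sum_{i=1}^mW_{ai}\,\varphi(x_i)-u_a.\tag{4}$$

This is a target of width $2m$ and depth $2$, with $3m$ neurons. Its first layer computes $\varphi(x_i)$ and $\varphi(u_a+1)=u_a+1$.

**Theorem 2.** *Let $1\le f\le m/2$. Suppose that the entries of $W$ are algebraically independent over $\mathbb Q$, which is true for almost every $W$. Then every network that masks $f$ crashes for $F_W$ has size*

$$S\ \ge\ \frac{m\sqrt f}{7}.$$

*Proof:* Put $\theta=m^2/(11S)$. Starting from $p=0$ and $A=\emptyset$, we make $f$ moves. Each crashes at most one more neuron per layer and spends more than $\theta/4$ neurons. This gives $S>f\theta/4$, that is, $S^2>fm^2/44$, which implies the theorem.

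**Directions.** At the current point, let $I=\{i:x_i=0\}$ and $J=\{a:\sigma_a=0\}$. We use only the following at most $3m$ directions, for $a\in J$ and $i\in I$:

$$v_a=(0,e_a),\qquad v_i^-=(-e_i,0),\qquad v_i^+=\Big(e_i,\sum_{a\in J}W_{ai}e_a\Big).$$

A move along $v_a$ removes $a$ from $J$. A move along $v_i^\pm$ removes $i$ from $I$. Neither makes any other change to $I$ or $J$. Both sets start with $m$ elements, so $|I|,|J|\ge m/2$ before each of our moves. Moreover,

$$\Lambda v_i^++\Lambda v_i^-=\sum_{a\in J}W_{ai}\,\Lambda v_a.\tag{5}$$

The next three steps construct one move from the current state $(p,A)$.

**Step 1: the vectors $\Lambda v_a$, $a\in J$, are linearly independent.** Suppose that $\Lambda v=0$ for some $v=\sum_{a\in J}\mu_av_a\ne0$. With $A'=\emptyset$, Equation 3 gives $s=0$ for both $v$ and $-v$. So, under the crashes $A$, all outputs at $p+\eta v$ are affine in $\eta$ near $0$. The set $A$ has at most $f$ neurons per layer, and Lemma 1 shows that $F_W(p+\eta v)$ is affine too. But it differs from $\sum_{a\in J}\varphi(-\eta\mu_a)$ by an affine function, so its slope jumps by $\sum_a|\mu_a|>0$. This is a contradiction.

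Applied to the initial state, this step also gives $S\ge m$.

**Step 2: some direction is expensive.** Build a set $\mathcal C\subset\mathbb R^Z$ as follows. Begin with the unit vectors. As long as some $g_j\notin\mathcal C$ is a linear combination of at most $\theta$ members of $\mathcal C$, add it to $\mathcal C$.

When this stops, define the *cost* $c(r)$ of $r\in\mathbb R^Z$ as the least number of members of $\mathcal C$ whose span contains $r$. The cost is subadditive, is invariant under nonzero scaling, and satisfies $c(r)\le|\operatorname{supp}r|$. By construction,

$$g_j\in\mathcal C\quad\text{or}\quad c(g_j)>\theta\qquad\text{for every }j\in Z.\tag{6}$$

We claim that one of our directions $v$ has $c(\Lambda v)>\theta/2$. Suppose not. Collect the coefficients used while building $\mathcal C$, of which there are at most $\theta S$. Add the coefficients of a shortest representation of $\Lambda v$ for each direction $v$. The field $\mathbb K$ that they generate over $\mathbb Q$ has transcendence degree at most

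$$\theta S+\tfrac32m\theta\ \le\ \tfrac52\theta S\ <\ m^2/4.$$

All members of $\mathcal C$, and hence all the vectors $\Lambda v_a$ and $\Lambda v_i^\pm$, have entries in $\mathbb K$. By Step 1, Equation 5 is a linear system over $\mathbb K$ with the unique solution $(W_{ai})_{a\in J}$. So $\mathbb K$ contains $|I||J|\ge m^2/4$ algebraically independent numbers, a contradiction.

**Step 3: one crash per layer keeps the direction expensive.** Fix $v$ with $c(\Lambda v)>\theta/2$. We choose $A'$ layer by layer. In Equation 3, the values $s_j$ in layer $l$ depend only on the choices made in earlier layers.

Let $r_l$ be the right-hand side of Equation 3 with the sum restricted to layers $1,\dots,l$. Let $\nu_l$ be the number of $j\in Z$ in these layers with $s_j>0$. We maintain

$$c(r_l)+\nu_l>\theta/2.\tag{7}$$

This holds for $l=0$. In layer $l$ there are two cases.

1) Every $j\in Z$ in this layer with $s_j>0$ has $g_j\in\mathcal C$. We crash nothing. Then $c(r_l)\ge c(r_{l-1})-(\nu_l-\nu_{l-1})$, so Inequality 7 is preserved.
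2) Some such $j$ has $g_j\notin\mathcal C$. Compare crashing nothing with crashing $j$ alone. The two resulting vectors $r_l$ differ by $s_jg_j$, whose cost exceeds $\theta$ by (6). One of them therefore has cost above $\theta/2$, and we take that option.

After the last layer, $r_D=s$. Both $c(s)$ and $\nu_D$ are at most $|\operatorname{supp}s|$. Inequality 7 gives $|\operatorname{supp}s|>\theta/4$, as required. ∎

Counting parameters by transcendence degree is a classical method of algebraic complexity [11]. The descent through successive scales is akin to Rabin's lower bound for sign tests [12]. Step 3 has the shape of a bivalency argument with one crash per round [13].

## IV. A MATCHING CONSTRUCTION

**Theorem 3.** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. For all $f\ge2$ and $n\ge f^{25}$, every target of width $n$ and depth $L$ has a network that masks $f$ crashes for it, with at most $C_\gamma\,nf^{1/2+\gamma}$ neurons per layer and at most $C_\gamma L\log^2f$ layers.*

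The square root has a simple origin. Cut a weight matrix into $k\times k$ blocks, with $k\approx\sqrt f$. There are about $f$ blocks, so adding enough coded blocks to survive $f$ losses costs little. Multiplying by one block takes $O(n/k)$ neurons, for a total of about $nk$.

The difficulty is the activation function. We cannot afford $f$ copies of each neuron of the target, so the adversary can destroy all the copies of some of them. We will arrange that it can only *postpone* the work of a few neurons, and then finish that work with very few neurons.

### A. Circuits and Parameters

A *circuit* is a network followed by an affine map. Its *width* is the size of its largest layer. Affine maps at either end cost no neurons, since they merge into the adjacent weights.

A circuit can relay a number through a layer using $x=\varphi(x)-\varphi(-x)$. It can compute the maximum, minimum or median of $h$ numbers with width $O(h)$ and depth $O(\log^2h)$, by a sorting network [14]. When disjoint circuits of depth $T$ are placed side by side, at most $fT$ of them contain a crashed neuron. We call the others *intact*.

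Constants in this section may depend on $\gamma$. We may assume that $f$ exceeds any given constant, by enlarging $f$, $n$ and $C_\gamma$. Fix an integer $q$ with $q^{\gamma/2}\ge4$, and let $k=q^t$ be the least power of $q$ with $k\ge f^{1/2+\gamma/4}$. Put

$$\mathcal P=\{1,\dots,4q^2\}^t,\qquad R=2f^4.$$

Then $|\mathcal P|=4^tk^2\le k^{2+\gamma/2}$ and $k\le qf^{1/2+\gamma/4}$. All circuits below have depth at most some $T=O(\log^2f)$. For large $f$ we thus have

$$k\le f,\quad|\mathcal P|\le f^2,\quad fT\le k^2,\quad kfT\le f^2,\quad|\mathcal P|/k=O(f^{1/2+\gamma}).\tag{8}$$

By adding neurons that output zero, we assume that every layer of the target has $n$ neurons and that $k$ divides $n$. A vector is *$R$-sparse* if it has at most $R$ nonzero entries.

### B. Three Failure-Free Circuits

The first circuit evaluates $n$ rectifiers with far fewer than $n$ neurons, provided that its input is sparse.

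**Lemma 2.** *For every $w\in\mathbb R^n$ with nonnegative entries, there are $O(R^3n^{1/10})$ linear forms and a circuit of width $O(R^3n^{1/10})$ and depth $O(\log^2f)$ that computes $\sum_iw_i\varphi(r_i)$ from the values of these forms at $r$, for every $R$-sparse $r$.*

*Proof:* Choose $10R$ independent random maps $\pi$ from $\{1,\dots,n\}$ to a set of size $\lceil R^2n^{1/10}\rceil$. Each fails to be injective on a given set of $R$ indices with probability at most $n^{-1/10}/2$. There are at most $n^R$ such sets. Hence we can fix the maps so that each such set is mapped injectively by at least one of them. Then

$$\sum_iw_i\varphi(r_i)=\max_\pi\sum_\beta\varphi\Big(\sum_{i:\pi(i)=\beta}w_ir_i\Big).$$

Indeed, no term of the maximum exceeds the left-hand side, since $\varphi$ is subadditive and $w\ge0$. Equality holds when $\pi$ is injective on the support of $r$. ∎

The second circuit is the standard recovery of a sparse vector by medians over an expander [15]. We include the proof for the parameters we need.

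**Lemma 3.** *For $\ell\le n$, there are a $0/1$ matrix $H$ with $\ell$ columns and $O(Rn^{1/10})$ rows, and a circuit of width $O(\ell+Rn^{1/10})$ and depth $O(\log f)$, that computes $\xi$ from $H\xi$ for every $R$-sparse $\xi\in\mathbb R^\ell$.*

*Proof:* Take $\Delta=321$ independent random maps $h_\tau$ from $\{1,\dots,\ell\}$ to $\lceil2Rn^{1/10}\rceil$ buckets. For a set $U$, call $\Delta|U|-\sum_\tau|h_\tau(U)|$ its number of *repeats*.

If $|U|\le2R$, expose the values $h_\tau(i)$, $i\in U$, one at a time. Each is a repeat with conditional probability at most $n^{-1/10}$. So $U$ has more than $\Delta|U|/16$ repeats with probability at most $(2^\Delta n^{-\Delta/160})^{|U|}\le(2^\Delta n^{-2})^{|U|}$. As $n$ is large, a union bound gives maps for which this happens to no such $U$.

Let $H\xi$ list the sums of $\xi$ over all buckets. Estimate $\xi_i$ by the median of the sums over the $\Delta$ buckets that contain $i$. We claim that at most $|Y|/2$ estimates are wrong, where $Y=\operatorname{supp}\xi$.

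This is clear if $Y$ is empty. Otherwise, suppose that $Y'$ is a set of $\lfloor|Y|/2\rfloor+1$ wrong indices, and put $U=Y\cup Y'$, so that $|U|\le2|Y|$. Each $i\in Y'$ shares at least $\Delta/2$ of its buckets with another element of $Y$. A bucket with $h\ge2$ elements of $U$ contributes $h-1\ge h/2$ repeats. So $U$ has at least $\Delta|Y'|/4>\Delta|U|/16$ repeats, a contradiction.

The error of the estimate $\hat\xi$ thus has at most half the support of $\xi$, and its image $H\xi-H\hat\xi$ is available. We repeat the procedure on this error. After $\lfloor\log_2R\rfloor+1$ rounds, each of constant depth, the error is zero. ∎

The third circuit decodes a tensor product of Reed–Solomon codes one axis at a time, as is done over finite fields in [7], [8]. Write $\mathcal B=\{0,\dots,q-1\}^t$, let $\mathbf 1=(1,\dots,1)$, and write $\alpha^b=\prod_i\alpha_i^{b_i}$.

**Lemma 4.** *There is a circuit of width $O(|\mathcal P|)$ and depth $O(t)$ with the following property. Its input is the table of values on $\mathcal P$ of a real polynomial of degree less than $2q^2$ in each variable, with fewer than $(q^2+1)^t$ entries altered arbitrarily. Its outputs are the coefficients of the monomials $\alpha^{qa+(q-1)\mathbf 1}$, $a\in\mathcal B$.*

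*Proof:* Let $t=1$ and fix a wanted coefficient. For sets $U,V$ of $q^2$ points each, interpolate the table at $2q^2$ fixed points outside $U\cup V$. Let $c_{U,V}$ be the resulting coefficient, which is linear in the table. It is correct whenever $U$ or $V$ contains all the errors.

Hence $\min_Vc_{U,V}$ never exceeds the true coefficient, and equals it when $U$ contains all the errors. The true coefficient is therefore $\max_U\min_Vc_{U,V}$. This is a circuit whose size depends only on $q$.

For $t>1$, apply this circuit along every line parallel to the first axis, once for each of the $q$ wanted exponents. We obtain $q$ tables of polynomials in the other $t-1$ variables. An entry can be wrong only if its line contained at least $q^2+1$ errors, so each table has fewer than $(q^2+1)^{t-1}$ errors. Continue by induction. The total number of entries never increases. ∎

### C. Protecting One Layer

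We say that a layer *carries* a vector, which may depend on the input, if some fixed affine function of the layer's outputs agrees with that vector in all but at most $f^2$ entries. This must hold for every input and every set of at most $f$ crashes per layer.

**Lemma 5.** *There is a matrix $\Gamma$ with $n$ columns and $n'=O(n)$ rows, depending only on $n$, $f$ and $\gamma$, with the following property. Suppose that a layer carries $\Gamma z$. For any matrix $M$ with at most $n'$ rows, one can append $O(\log^2f)$ layers of $O(nf^{1/2+\gamma})$ neurons each, the last of which carries $M\varphi(z)$.*

*Proof:* **The encoding.** Split the entries of $z$ into $\lceil n/f^2\rceil$ groups of size at most $f^2$. Extend each group by $f^2$ further entries to a codeword of a real Reed–Solomon code. Every nonzero codeword then has more than $f^2$ nonzero entries.

The vector $\Gamma z$ consists of these codewords, followed by $2(f^2+2f)+1$ copies of $\lambda(z)$ for each $\lambda$ in a list of *auxiliary* linear forms. The list is specified in Stage 2.

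**Stage 1: doing part of the work safely.** Consider one group. The linear forms vanishing on its code make up a space of dimension $f^2$. Choose $f^2+f$ of them, called *checks*, such that any $f^2$ span this space.

The carried version of the codeword has an $f^2$-sparse error $e$, and the checks take the same values on it as on $e$. If $f^2$ checks vanish on $e$, then $e$ is a codeword and so $e=0$. There are finitely many supports and finitely many sets of checks. Hence there is a number $\kappa$, which we can take to be the same for all groups, such that

$$\|e\|_\infty\le\kappa\sum_{\chi}|\chi(e)|\tag{9}$$

whenever $e$ is $f^2$-sparse and the sum runs over at least $f^2$ checks.

Let $\hat z_i$ be the carried version of $z_i$. The first new layer contains the neurons $\varphi(\pm\hat z_i)$, and the neurons $\varphi(\pm\chi)$ for every check $\chi$, evaluated on the carried codeword. Let $o_i^\pm$ be the actual outputs of the former. Let $\delta_i$ be the sum of the actual outputs of the check neurons of the group of $i$. The second new layer computes

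$$y_i^\pm=\varphi(o_i^\pm-\kappa\delta_i),$$

unless the neuron concerned has crashed, in which case $y_i^\pm=0$. Both layers also relay the copies of the auxiliary forms.

In each group, at least $f^2$ checks have both of their neurons alive. Inequality 9 gives $|\hat z_i-z_i|\le\kappa\delta_i$. Since a crash can only lower a neuron's own output, we always have

$$0\le y_i^+\le\varphi(z_i),\qquad0\le y_i^-\le\varphi(-z_i).\tag{10}$$

The upper bounds are equalities unless the codeword containing $z_i$ has a wrong entry, or one of the four neurons of index $i$ has crashed. This excludes at most $f^2\cdot f^2+2f\le R$ indices. The *residual* $r=z-y^++y^-$ is therefore $R$-sparse, and

$$\varphi(z)=y^++\varphi(r).\tag{11}$$

To check Equation 11, use (10). If $z_i\ge0$, then $y_i^-=0$ and $r_i=z_i-y_i^+\ge0$. If $z_i\le0$, then $y_i^+=0$ and $r_i=z_i+y_i^-\le0$.

At most $f^2+2f$ relayed copies are wrong. Thus any intact circuit reading the second layer can obtain $\lambda(z)$, for an auxiliary form $\lambda$, as a median. It then also obtains $\lambda(r)=\lambda(z)-\lambda(y^+-y^-)$.

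**Stage 2: finishing the work in coded form.** Split $\varphi(z)$ into $k$ blocks $Y_b$, $b\in\mathcal B$, of length $\ell=n/k$. For each $\alpha\in\mathcal P$ we build a separate circuit, called a *worker*, to compute

$$Y(\alpha)=\sum_{b\in\mathcal B}\alpha^bY_b=B_\alpha\varphi(z).$$

The matrix $B_\alpha$ has exactly one nonzero entry in each column, and that entry is positive. By Equation 11, $Y(\alpha)=B_\alpha y^++B_\alpha\varphi(r)$. The worker reads the first term directly and relays it.

The second term is $R$-sparse, so Lemma 3 recovers it from $HB_\alpha\varphi(r)$. The matrix $HB_\alpha$ is nonnegative, so Lemma 2 computes each entry of $HB_\alpha\varphi(r)$ from linear forms in $r$. We declare all these forms, over all workers, to be the auxiliary forms. They do not depend on $M$.

Each worker uses $O(R^4n^{1/5})=O(f^{16}n^{1/5})$ forms. Counting copies, it reads $O(f^{18}n^{1/5})$ values, which is $O(n/f^2)$ because $n\ge f^{25}$. By (8), all workers together read $O(n)$ such values, which proves $n'=O(n)$. It also follows that each worker has width $O(n/k)$ and depth $O(\log^2f)$.

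Every intact worker outputs exactly $Y(\alpha)$. At most $fT\le k^2<(q^2+1)^t$ workers are not intact.

**Stage 3: multiplying and decoding.** We use a multivariate form of the entangled polynomial, or generalized PolyDot, code [9], [10]. Pad $M$ with zero rows and split it into $k\times k$ equal blocks $M_{ab}$, with $a,b\in\mathcal B$. Put

$$M(\alpha)=\sum_{a,b\in\mathcal B}\alpha^{\,qa+(q-1)\mathbf 1-b}\,M_{ab}.$$

Worker $\alpha$ multiplies its output by the fixed matrix $M(\alpha)$, which costs no neurons.

Each entry of $M(\alpha)Y(\alpha)$ is a polynomial of degree at most $q^2+q-2<2q^2$ in each variable. The term $M_{a'b}Y_{b'}$ has exponent $qa+(q-1)\mathbf 1$ exactly when $q(a'-a)=b-b'$. The entries of $b-b'$ are less than $q$ in absolute value, so this means $a'=a$ and $b'=b$. The coefficient of that monomial is therefore $\sum_bM_{ab}Y_b$, which is block $a$ of $M\varphi(z)$.

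For each of the $O(n/k)$ entries of $M(\alpha)Y(\alpha)$, attach a separate decoder from Lemma 4, reading that entry from all workers. Every intact decoder outputs $k$ correct entries of $M\varphi(z)$. At most $fT$ decoders are not intact, so at most $kfT\le f^2$ entries are wrong. The last layer thus carries $M\varphi(z)$.

Stage 1 has width $O(n)$. Stages 2 and 3 have width $O(|\mathcal P|\,n/k)$, which is $O(nf^{1/2+\gamma})$ by (8). ∎

### D. Protecting the Network

*Proof of Theorem 3:* Let $z^{(l)}$ be the vector of pre-activations in layer $l$ of the target. We show by induction that some layer of our network carries $\Gamma z^{(l)}$.

**Initiation.** The vector $\Gamma z^{(1)}$ is an affine function of the input, so the input nodes carry it.

**Induction step.** Apply Lemma 5 with $M=\Gamma W^{(l+1)}$. Adding the constant $\Gamma b^{(l+1)}$, we see that the new last layer carries $\Gamma z^{(l+1)}$.

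For the last application of Lemma 5, let $M$ consist of $n$ copies of the output weights. The resulting layer carries $n$ copies of $F(\mathbf X)$. Append one layer of $n$ neurons, one for each copy. Since $F\ge0$, all but $f^2+f<n/2$ of them output $F(\mathbf X)$. ∎

**Corollary 1.** *As $f\to\infty$, uniformly in $n\ge f^{25}$,*

$$\rho(n,f)=f^{1/2+o(1)}.$$

*Proof:* Theorem 2 with $m=\lfloor n/2\rfloor$ and $L=2$ gives $\rho(n,f)\ge\sqrt f/42$. Theorem 3 gives $\rho(n,f)\le C_\gamma^2f^{1/2+\gamma}\log^2f$ for every $\gamma\in(0,1]$. ∎

## V. ANALYSIS

### A. Cost in Depth

Over-provisioning usually means widening the existing layers, whereas Theorem 3 also adds layers. The next result shows that widening alone cannot beat replication, even when a large error is allowed. The *zigzag with $P$ pieces* is the function on $[0,1]$ that interpolates linearly between the values $0,1,0,1,\dots$ at the points $0,1/P,2/P,\dots,1$.

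**Theorem 4.** *Let $F$ be the zigzag with $P$ pieces. Suppose that a network masks $f$ crashes for $F$, or that it has a linear output node whose error is below $1/2$ for every input and every set of at most $f$ crashes per layer. Then*

$$\prod_{l=1}^D\Big(\Big\lfloor\frac{N_l}{f+1}\Big\rfloor+1\Big)>\frac P3.$$

*Proof:* Write $h_l$ for the $l$-th factor. Suppose that, under the crashes chosen so far, all layers before $l$ are affine on an interval. Each neuron of layer $l$ then has at most one breakpoint in that interval. Cut the interval into $h_l$ equal parts. For one of the parts, at most $N_l/h_l<f+1$ neurons have a breakpoint in its interior. Keep that part and crash those neurons.

Starting from $[0,1]$, we end with an interval of length $1/\prod_lh_l$ on which the whole network is affine. If this length is at least $3/P$, the interval contains three consecutive points $j/P$, where $F$ takes the values $0,1,0$ or $1,0,1$. This contradicts Lemma 1 in the first case. In the second case, no affine function has error below $1/2$ at all three points. ∎

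The zigzag with $n$ pieces needs one layer of $n$ neurons. Composing it $L$ times gives the zigzag with $n^L$ pieces, as in the depth separations of Telgarsky [16]. For this target, a robust network with the same depth $L$ and a linear output node must have a layer of more than $(f+1)(n/3-1)$ neurons.

### B. Exactness versus Approximation

**The linear output node.** Suppose that $F$ takes values in $[0,1]$, as in [1]. In the network of Theorem 3, pass each output $y$ through two more neurons to obtain $\varphi(1-\varphi(1-y))$. All results lie in $[0,1]$, and all but $f^2+3f$ equal $F(\mathbf X)$. Their average has error at most $(f^2+3f)/n$ for every input and every set of at most $f$ crashes per layer. Unlike the estimate of [1] for an unprotected network, this bound involves neither the weights nor the depth.

**Rational weights.** Theorem 2 is not confined to transcendental weights. For fixed $m$ and $f$, only finitely many architectures have size below $m\sqrt f/7$. By the Tarski–Seidenberg theorem, the set of matrices $W$ for which one of them can mask $f$ crashes is semialgebraic. By Theorem 2 it has measure zero, so it lies in the zero set of a nonzero polynomial. The bound therefore holds on an open dense set of matrices that includes integer matrices.

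**Small errors.** Fix $W$ as in Theorem 2 and any bound on the weights and biases of the protected network. Then there is an $\epsilon>0$ such that the theorem still holds when a majority of the outputs need only be within $\epsilon$ of $F_W$. Otherwise, a convergent sequence of networks with one architecture and $\epsilon\to0$ would have a limit that masks $f$ crashes exactly. This argument gives no useful value of $\epsilon$, and we do not claim a square-root lower bound at a fixed accuracy.

## VI. CONCLUSION

In the worst case, masking $f$ crashes per layer in a wide ReLU network multiplies the number of neurons by $f^{1/2+o(1)}$. Masking $f$ Byzantine neurons multiplies it by $\Theta(f)$. Both prices differ from that of digital circuits, where almost linearly many arbitrary errors can be corrected with subpolynomial overhead [8]. The proofs locate the difference in two features of neural computation. Values are continuous, so failures can occur at arbitrarily many scales. A layer of $n$ neurons also holds $n^2$ parameters, which makes each repair expensive.

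Several questions remain open. The lower bound holds for $f$ up to a constant fraction of $n$, while the construction matches it only for $f\le n^{1/25}$, an exponent we did not optimize. The construction assumes exact real arithmetic and may use very large weights. The lower bound is attained at depth two, and we do not know whether much deeper targets can share some of the cost between layers. Finally, the methods are specific to the rectifier, and the corresponding price for smooth activation functions at a given accuracy is not determined here.
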